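# Determinantal Selection of Mixture Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The index of regularity $c_f^2$ of Li and Barron counts the components of a mixture when they are disjoint. We ask what it counts when they overlap. It is the mean size of a determinantal point process built from the Gibbs sampler of the mixture, and we show that the points of this process serve as a list of components. For any loss function, the probability that $n$ successive Gibbs draws, started at the true parameter, all beat every point on the list is at most $(1+o(1))/n$, uniformly over all mixtures. This is what would happen if the list contained one more exchangeable draw, and the constant is sharp. For metric losses, the nearest point on the list is within a constant factor of the Bayes risk. The list is drawn without knowledge of the true parameter or the loss, and its size can be held to $\lceil c_f^2\rceil$.

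## 1 Introduction

A continuous mixture has infinitely many components, but an observation may be able to distinguish only a few. Let $\phi_\theta(x)$ be a jointly measurable family of densities indexed by a standard Borel space $\Theta$, and let $f=\int\phi_\theta P(d\theta)$. Li and Barron [1] bound the error of finite approximations to $f$ in terms of

$$c_f^2=\int\frac{\int\phi_\theta^2(x)P(d\theta)}{f(x)}\,dx, \tag{1}$$

which we assume finite. They observe that a mixture of $M$ disjoint components has $c_f^2=M$. Does every mixture have $c_f^2$ representative components?

To make this precise, consider the Gibbs sampler. Start with $\theta_0\sim P$. At step $j$, draw a fresh observation from $\phi_{\theta_{j-1}}$, and draw $\theta_j$ from the posterior given that observation. The chain is stationary and reversible, and its transition density with respect to $P$ is

$$K(\theta,\eta)=\int\frac{\phi_\theta(x)\phi_\eta(x)}{f(x)}\,dx. \tag{2}$$

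As an operator on $L^2(P)$, $K$ lies between $0$ and $I$ and has trace $c_f^2$, an identity going back to Lancaster [2]. Hence $K$ is the kernel of a determinantal point process with $c_f^2$ points on average [3]. That process misses a measurable set $B$ with probability

$$q(B)=\det(I-K_B),\qquad K_B=1_BK1_B .$$

We call a random finite set $S\subset\Theta$ a *component set* if

$$\Pr(S\cap B=\emptyset)\le q(B)\quad\text{for every measurable }B. \tag{3}$$

The determinantal process is one. We also construct one whose size is always $\lfloor c_f^2\rfloor$ or $\lceil c_f^2\rceil$.

Suppose that $\Theta$ is divided into $M$ classes and the observation reveals exactly the class. The determinantal process then takes one point from each class. The point in the class of $\theta_0$ is exchangeable with $\theta_1,\dots,\theta_n$, so by any standard of comparison it is the strict worst with probability at most $1/(n+1)$. Our main result is that, to first order, this bound holds for every mixture.

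**THEOREM 1** *Let $Z$ be any random variable jointly distributed with $\theta_0$. Run the Gibbs sampler from $\theta_0$ with fresh randomness, and let $S$ be an independent component set. For every measurable loss $L(z,\eta)\in[-\infty,\infty]$ and every $n\ge1$,*

$$\Pr\Big(\max_{1\le j\le n}L(Z,\theta_j)<\min_{s\in S}L(Z,s)\Big)\le\min\Big\{\frac{34}{n},\ \frac1n+\frac{C}{n^{3/2}}\Big\}, \tag{4}$$

*where $C$ is a universal constant.*

Nothing is assumed about dimension or density ratios, and the loss need not be bounded, be symmetric, or obey a triangle inequality. For example, we may take $Z=\theta_0$ and the Kullback-Leibler loss $D(\phi_{\theta_0}\|\phi_\eta)$. We may also take an observation $Z\sim\phi_{\theta_0}$ and the loss $-\log\phi_\eta(Z)$.

Neither the leading term $1/n$ nor the size of $S$ can be reduced, even if the loss is known in advance. Let $P$ be uniform on $M$ circles, and let the observation reveal the circle, so that $c_f^2=M$. Take $Z=\theta_0$, and let the loss be arc length within a circle and $\infty$ between circles. If a set of at most $M$ points leaves $e$ circles empty, then at least $M-2e$ circles get exactly one point. The probability in (4) is therefore at least

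$$\frac1M\Big(e+\frac{M-2e}{n+1}\Big)\ge\frac1{n+1}.$$

With fewer than $M$ points it is at least $1/M$ for every $n$. Independent sampling, as used in soft covering [4], also fails: $k$ i.i.d. points miss the circle of $\theta_0$ with probability at least $(1-1/M)^k$, however large $n$ is.

The closest earlier work is that of Avena and Gaudillière [5]. They treat kernels obtained by running a finite Markov process for an exponential time, and identify the determinantal process with the roots of a random forest. There, Wilson's algorithm shows that $S$ contains an exact draw from $K(\theta,\cdot)$ for each $\theta$. No such coupling exists for general mixtures. If $\phi_\theta=N(\theta,1)$ and $P=N(0,1)$, then $c_f^2=2$ and the transitions are $N(\theta/2,3/4)$. A set containing an exact draw from each of these has intensity bounded below on the whole line, and so has infinite mean size.

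When the loss is a power of a metric, a single Gibbs step suffices for the comparison.

**THEOREM 2** *Let $S$ be a component set independent of $\theta_0$. For every jointly measurable separable pseudometric $\rho$ on $\Theta$ and every $1\le p<\infty$,*

$$\|\rho(\theta_0,S)\|_p\le10^4\,p\,\|\rho(\theta_0,\theta_1)\|_p . \tag{5}$$

Here $\rho(\theta,S)=\min_{s\in S}\rho(\theta,s)$, and the norms average over all the randomness. For any estimator $\hat\theta(X)$ based on $X\sim\phi_{\theta_0}$, the triangle inequality gives $\|\rho(\theta_0,\theta_1)\|_p\le2\|\rho(\theta_0,\hat\theta(X))\|_p$. Thus one distribution of $S$ competes with the Bayes risk for every metric and every power.

The order $p$ is sharp for the determinantal process. Let $\theta$ be uniform on a long discrete cycle, and let $X$ be $\theta$ or $\theta+1$ with equal probability. Gibbs steps have length at most one, while a proper arc of $j$ sites has the tridiagonal determinant $q=(j+1)4^{-j}$. Taking $j=2p+1$ gives $\|\rho(\theta_0,S)\|_p\ge p/16$ for integer $p$.

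We construct component sets in Section 2 and prove Theorem 1 in Section 3. Section 4 proves Theorem 2 and applies it to maximum likelihood.

## 2 A determinantal construction of the components

Let $F$ be the distribution of the observation and put $h(\theta,x)=\phi_\theta(x)/f(x)$. Our proofs use only that $h$ is nonnegative, is square integrable under $P\times F$, and integrates to one in each variable. We have $K(\theta,\eta)=\int h(\theta,x)h(\eta,x)F(dx)$. Thus $K=T^*T$, where $T$ is conditional expectation given the observation. The operator $T$ is a contraction with squared Hilbert-Schmidt norm $c_f^2$, which gives the properties of $K$ stated above.

Write $K=\sum_j\kappa_j\,\psi_j\otimes\psi_j$ with real orthonormal $\psi_j$. For a summable sequence $\xi$ in $[0,1]$, define $q_\xi(B)$ as we defined $q(B)$, with $\xi_j$ in place of $\kappa_j$. It is continuous in $\xi$ for the $\ell^1$ norm.

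If $\xi$ is the indicator of a finite set $J$, draw $|J|$ points with joint density $\det[\psi_j(s_i)]^2/|J|!$, where $j$ ranges over $J$. By Andréief's identity they miss $B$ with probability

$$\det\Big[\int_{B^c}\psi_i\psi_j\,dP\Big]_{i,j\in J}=q_\xi(B).$$

Choosing the $\xi_j$ as independent Bernoulli$(\kappa_j)$ variables gives the determinantal process [3].

To control the size, we choose them instead by the pivotal method of Deville and Tillé [6], with a concavity argument of the kind used by Harvey and Olver [7]. Fix $i\ne j$, and put $v_l=1_B\psi_l$ and $A=I-\sum_{l\ne i,j}\xi_l\,v_l\otimes v_l\succeq0$. If $A$ is invertible and $G_{ab}=\langle v_a,A^{-1}v_b\rangle$, then

$$q_\xi(B)=\det A\cdot\big[1-\xi_iG_{ii}-\xi_jG_{jj}+\xi_i\xi_j(G_{ii}G_{jj}-G_{ij}^2)\big].$$

The coefficient of $\xi_i\xi_j$ is nonnegative. So $q_\xi(B)$ is affine in each coordinate, and concave when $\xi_i,\xi_j$ vary with fixed sum. The singular case follows by continuity.

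Start from $\xi=\kappa$. Repeatedly take the first two coordinates lying in $(0,1)$. Keeping their sum fixed, move them by a mean-zero step to one end of the available segment in $[0,1]^2$. Each coordinate is a bounded martingale, and each $q_\xi(B)$ is a bounded supermartingale.

The limiting sequence has sum at most $c_f^2$ by Fatou's lemma, and its expected sum is $c_f^2$. Its sum is therefore exactly $c_f^2$, and the convergence holds in $\ell^1$. Every step settles a coordinate, so at most one fractional coordinate remains in the limit. Round it by a Bernoulli draw, and then draw the points as above. The result satisfies (3) and has $\lfloor c_f^2\rfloor$ or $\lceil c_f^2\rceil$ points. Every component set is almost surely nonempty, since $K1=1$ gives $q(\Theta)=0$.

We record three inequalities for later use. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_B$, padded with zeros if necessary, and let $\tau(B)$ be their sum. Put

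$$k_\theta=K(\theta,\cdot),\qquad w(\theta)=\|k_\theta\|^2 .$$

After deleting a null set, every $k_\theta$ is a probability density and $1\le w<\infty$. Then

$$q(B)=\prod_i(1-\lambda_i)\le(1-\lambda_1)e^{-(\tau(B)-\lambda_1)}\le e^{-\tau(B)}, \tag{6}$$

$$\int_Bw\,dP=\operatorname{tr}(1_BK^21_B)\le\tau(B), \tag{7}$$

$$q(B\cup B')\le q(B)\,q(B')\quad\text{for disjoint }B,B'. \tag{8}$$

Inequality (7) uses $K^2\preceq K$. Inequality (8) is Fischer's determinant inequality for the positive operator $I-K$, extended from matrices by finite-dimensional compression. In particular, $q$ decreases as the set grows.

## 3 A comparison with the Gibbs sampler

Write

$$\sigma_n(\theta,B)=\Pr\nolimits_\theta(\theta_1,\dots,\theta_n\in B)=\langle k_\theta,K_B^{n-1}1_B\rangle$$

for the probability that the chain started at $\theta$ stays in $B$.

Condition on $Z=z$ and $\theta_0=\theta$. Let $V=\min_{s\in S}L(z,s)$ and $B_t=\{\eta:L(z,\eta)<t\}$. The event in (4) has conditional probability $E\,\sigma_n(\theta,B_V)$. By (3), $q(B_t)\ge\Pr(V\ge t)$, so $q(B_V)$ is stochastically at least as large as a uniform variable on $[0,1]$. The conditional probability is therefore at most

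$$\int_0^1\Phi_\theta(u)\,du,\qquad\Phi_\theta(u)=\sup\{\sigma_n(\theta,B):q(B)\ge u\}. \tag{9}$$

For a fixed $B$, the average of $\sigma_n(\theta,B)$ over $\theta$ is at most $(1-q(B))^{n-1}$, which suggests the answer $1/n$. The difficulty is that $B$ may depend on $\theta$. We show that a chain confined to a set with large $q(B)$ must keep moving to smaller values of $w$. Reversibility makes such a descent unlikely, as in the Carne-Varopoulos bound [8], and the event of descent does not involve $B$.

**A bound uniform over sets.** Fix an integer $\ell\ge2$ and suppose that

$$\lambda_1^{\ell-1}\sqrt{\tau(B)}\le e^{-4}. \tag{10}$$

By (7), the set $B\cap\{w\ge w(\eta)\}$ has probability at most $\tau(B)/w(\eta)$. Hence, for every starting point $\eta$,

$$\Pr\nolimits_\eta\big(\theta_1,\dots,\theta_\ell\in B,\ w(\theta_\ell)\ge w(\eta)\big)
=\langle k_\eta,K_B^{\ell-1}1_{B\cap\{w\ge w(\eta)\}}\rangle\le e^{-4}<\tfrac1{49}.$$

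Let $k=\lfloor n/\ell\rfloor$, and let $N$ count the indices $1\le i\le k$ for which $w(\theta_{i\ell})<w(\theta_{(i-1)\ell})$. Applying the Markov property block by block gives

$$E_\theta\big[7^{-N}1\{\theta_1,\dots,\theta_{k\ell}\in B\}\big]\le(1/7+1/49)^k=(8/49)^k .$$

By Cauchy-Schwarz, every $B$ satisfying (10) has

$$\sigma_n(\theta,B)\le H_{\ell,n}(\theta):=(8/49)^{k/2}\,(E_\theta7^N)^{1/2}. \tag{11}$$

To average this, let $R$ be the operator with kernel $K^\ell(\theta,\eta)\,7^{1\{w(\eta)<w(\theta)\}}$, so that $E\,7^N=\langle1,R^k1\rangle$. At most one of the pairs $(\theta,\eta)$ and $(\eta,\theta)$ is a descent. Symmetrizing the kernel gives, for every complex $v$,

$$|\langle v,Rv\rangle|\le4\,\langle|v|,K^\ell|v|\rangle\le4\|v\|^2 .$$

Berger's power inequality [9] states that a bounded operator on a complex Hilbert space with $|\langle v,Rv\rangle|\le a\|v\|^2$ for all $v$ also satisfies $|\langle v,R^kv\rangle|\le a^k\|v\|^2$. Thus $E\,7^N\le4^k$, and

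$$\int H_{\ell,n}\,dP\le(32/49)^{k/2}\le e^{-\lfloor n/\ell\rfloor/5}. \tag{12}$$

Now suppose $q(B)\ge u>0$. Take $\ell=1+\lceil4/u\rceil\le6/u$ and put $r=\tau(B)-\lambda_1$. By (6),

$$(\ell-1)(1-\lambda_1)\ge4e^r\ge4+\tfrac12\log(1+r).$$

Since $\tau(B)\le1+r$, condition (10) holds. By (9), (11) and (12), the probability in (4) is at most

$$\int_0^1e^{-\lfloor nu/6\rfloor/5}\,du\le\frac6n\sum_{k\ge0}e^{-k/5}\le\frac{34}n .$$

**The sharp constant.** By the bound just proved, we may assume that $n$ is large. Put $m=\lceil\sqrt n\rceil$ and $\delta=n^{-3/8}$. We claim that there is a function $H\ge0$, not depending on $B$, such that $\int H\,dP=O(n^{-2})$ and

$$\sigma_n(\theta,B)\le e^{-(n-3m)q(B)}+H(\theta)\quad\text{whenever }q(B)\ge n^{-5/4}. \tag{13}$$

All implied constants are universal. By (6), these sets and their subsets have trace at most $2\log n$. If such a set has $\lambda_1\le1-\gamma$, it satisfies (10) for an $\ell=O(\gamma^{-1}\log\log n)$ depending only on $\gamma$ and $n$.

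Suppose first that $\lambda_2>1-\delta$. Then $1-\lambda_1\ge q(B)/\delta\ge n^{-7/8}$. By (11) and (12), $\sigma_n(\theta,B)$ is bounded by a single function with integral $\exp(-\Omega(n^{1/8}/\log\log n))$. We include this function in $H$.

Suppose next that $\lambda_2\le1-\delta$. We may assume $P(B)>0$. Let $\psi$ be a unit eigenfunction for $\lambda_1$, and let $y$ be a median of $w$ under $\psi^2dP$. Define

$$B^+=B\cap\{w>y\},\qquad B^-=B\cap\{w<y\}.$$

We have $K_B\preceq(1-\delta)I+\delta\,\psi\otimes\psi$, and each of $B^\pm$ carries at most half of $\psi^2dP$. Both sets therefore have top eigenvalue at most $1-\delta/2$. Since $m\delta\ge n^{1/8}$, (11) and (12) provide a single function $H'$ with

$$\sigma_m(\theta,B^\pm)\le H'(\theta),\qquad\int H'\,dP=O(n^{-2}).$$

The probability that the first $m$ draws all lie in $B^+$, or that the last $m$ draws all lie in $B^-$, is at most

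$$H'(\theta)+K^{n-m}H'(\theta). \tag{14}$$

Every other path that stays in $B$ reaches $\{w\le y\}$ at a first time $i\in[1,m]$, and visits $B\setminus B^-$ during its last $m$ steps. To bound the probability of these paths, set

$$v(\zeta)=1_B(\zeta)\Pr\nolimits_\zeta(\theta_j\in B\setminus B^-\text{ for some }1\le j\le m).$$

Stationarity and (7) give $\|v\|^2\le\int v\,dP\le m\,\tau(B)/y$. For $\eta$ with $w(\eta)\le y$, let

$$a_j(\eta)=\langle k_\eta,K_B^{j-1}v\rangle=E_\eta\big[v(\theta_j)\,1\{\theta_1,\dots,\theta_j\in B\}\big]\in[0,1].$$

For $j\ge m$, the operator $(K_B^{j-m}-\lambda_1^{j-m}I)K_B^{m-1}$ annihilates $\psi$ and has norm at most $(1-\delta)^{m-1}$. Also $\|k_\eta\|\|v\|\le\sqrt{m\tau(B)}$. Comparing $a_j$ with $\lambda_1^{j-m}a_m$, we get

$$a_j(\eta)\le\lambda_1^{j-m}+(1-\delta)^{m-1}\sqrt{2m\log n}=\lambda_1^{j-m}+O(n^{-2}).$$

Apply the Markov property at times $i$ and $n-m$, with $j=n-m-i\ge n-2m\ge m$. The remaining paths have probability at most $\lambda_1^{n-3m}+O(n^{-2})$. Since $\lambda_1\le1-q(B)$ and (14) has integral $O(n^{-2})$, this proves (13).

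For $u\ge n^{-5/4}$ we now have $\Phi_\theta(u)\le e^{-(n-3m)u}+H(\theta)$. For smaller $u$ we use $\Phi_\theta(u)\le1\le e^{-(n-3m)u}+nu$. By (9), the probability in (4) is at most

$$\frac1{n-3m}+\frac1{2n^{3/2}}+O(n^{-2})=\frac1n+O(n^{-3/2}).$$

This proves Theorem 1.

## 4 Risk bounds for metric losses and for the MLE

For Theorem 2 we use a polynomial in $K_B$, in the spirit of spectral bounds on graph diameter [10]. Given $B$ and an integer $m\ge1$, let

$$\pi(z)=\prod_{i=1}^m\frac{(z-\lambda_i)(1+z)}2=\sum_{j=0}^{2m}\pi_jz^j .$$

The absolute coefficients of each factor sum to one, so $\sum_j|\pi_j|\le1$. Also $\pi(1)\ge q(B)$. Each point of the spectrum of $K_B$ is either a root of $\pi$ or lies in $[0,\lambda_m]$, where every factor has modulus at most $1/2$. Thus $\|\pi(K_B)\|\le2^{-m}$. From the identity

$$\pi(1)=\sum_j\pi_j\big(1-\sigma_{j+1}(\theta,B)\big)+\langle k_\theta,\pi(K_B)1_B\rangle$$

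we obtain

$$q(B)\le1-\sigma_{2m+1}(\theta,B)+2^{-m}\sqrt{w(\theta)P(B)}. \tag{15}$$

By truncation and monotone convergence, we may assume that $\rho$ is bounded. All the integrals over $t$ below are then finite, because $q(\Theta)=0$. Let $B(\theta,t)$ denote the closed ball, and put $\epsilon=8^{-p}$ and $m=\lceil6p\rceil$. Call $\theta$ *$t$-bad* if $q(B(\theta,t))>\epsilon$, and let $b(t)$ be the probability of the $t$-bad points.

If $\theta$ is $2t$-bad, then every $\eta\in B(\theta,t)$ is $t$-bad. For such $\eta$, (6) and (7) give $\int_{B(\eta,t)}w\,dP\le\log(1/\epsilon)$. By Fubini's theorem,

$$\int_{2t\text{-bad}}w(\theta)P(B(\theta,t))\,P(d\theta)\le b(t)\log(1/\epsilon).$$

Let $\Delta=\max_{j\le2m+1}\rho(\theta_0,\theta_j)$. Integrate (15), with $B=B(\theta,t)$, over the $2t$-bad points. Cauchy-Schwarz and $b(2t)\le b(t)$ give

$$\epsilon\,b(2t)\le\Pr(\Delta>t)+2^{-m}\sqrt{p\log8}\;b(t).$$

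Our choice of $m$ ensures that $2^{-m}\sqrt{p\log8}\le\frac12\,16^{-p}$ and $\|\Delta\|_p\le15p\,\|\rho(\theta_0,\theta_1)\|_p$. Integrating against $pt^{p-1}dt$ and absorbing the last term yields

$$\int_0^\infty pt^{p-1}b(t)\,dt\le2\,(240p)^p\,E\rho(\theta_0,\theta_1)^p. \tag{16}$$

It remains to control the rare event that $S$ misses a whole isolated cluster. Let $Q(t)=\int q(B(\theta,t))P(d\theta)$. We prove an inequality of Burkholder-Gundy good-$\lambda$ type:

$$Q(4t)\le\epsilon\,Q(t)+2b(t)+\Pr(\rho(\theta_0,\theta_1)>t). \tag{17}$$

Call a point good if it is not $t$-bad, and join two good points when their distance is at most $t$. By separability this graph has countably many connected components, each measurable. Consider a good point $\theta$ with connected component $A$.

If $A\not\subset B(\theta,2t)$, some good point $\eta$ has $2t<\rho(\theta,\eta)\le3t$. The balls of radius $t$ about $\theta$ and $\eta$ are disjoint subsets of $B(\theta,4t)$. So (8) gives $q(B(\theta,4t))\le\epsilon\,q(B(\theta,t))$.

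Otherwise $q(B(\theta,4t))\le q(A)$. Testing the top eigenvalue of $K_A$ on $1_A$ gives

$$P(A)\,q(A)\le\Pr(\theta_0\in A,\ \theta_1\notin A).$$

A step that leaves $A$ either ends at a bad point or has length greater than $t$. Hence these terms sum to at most $b(t)+\Pr(\rho(\theta_0,\theta_1)>t)$. The bad points themselves contribute at most $b(t)$ to $Q(4t)$, and (17) follows.

Integrate (17) against $pt^{p-1}dt$, and use $4^{-p}-\epsilon\ge\frac12\,4^{-p}$. With (3) and (16), this gives

$$E\rho(\theta_0,S)^p\le\int_0^\infty pt^{p-1}Q(t)\,dt\le10\,(960p)^p\,E\rho(\theta_0,\theta_1)^p,$$

which proves Theorem 2.

The construction also applies to a fitted mixture. Let $\phi_\theta=N(\theta,I)$ on all of $\mathbb R^d$, let $F$ be any distribution, and suppose that $g=\int\phi_\theta P(d\theta)$ satisfies

$$\int\frac{\phi_\eta}{g}\,dF\le1\quad\text{for all }\eta\in\mathbb R^d. \tag{18}$$

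This holds if $F$ has density $g$. It also holds if $F$ is an empirical distribution and $g$ maximizes the likelihood over all mixtures, as one sees by differentiating toward $\phi_\eta$.

Averaging (18) over $P$ shows that equality holds $P$-almost everywhere. So $h=\phi_\theta/g$ meets the requirements of Section 2, provided that $c^2=\iint h^2\,dP\,dF$ is finite. This $c^2$ is the index $c_{F,P}^2$ of [1].

**THEOREM 3** *Assume (18) and $c^2<\infty$. Let $S$ be a component set with at most $\lceil c^2\rceil$ points, let $s(\theta)$ be a point of $S$ nearest to $\theta$, and put $f_S=\int\phi_{s(\theta)}P(d\theta)$. For a universal constant $C$,*

$$E\int\log\frac{g}{f_S}\,dF\le C\log c^2. \tag{19}$$

To prove this, let $X$ be the observation linking $\theta_0$ to $\theta_1$, and put $h_i=h(\theta_i,X)$. Since $\sqrt{\phi_\theta\phi_\eta}=e^{-|\theta-\eta|^2/8}\phi_{(\theta+\eta)/2}$, condition (18) gives

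$$E\big[e^{|\theta_0-\theta_1|^2/8}(h_0h_1)^{-1/2}\big]\le1 .$$

By Jensen's inequality, $E|\theta_0-\theta_1|^2\le8E\log h_0\le8\log c^2$. Theorem 2 with $p=2$ then bounds $E|\theta_0-s(\theta_0)|^2$ by a constant times $\log c^2$.

Condition (18) also says that $E[e^{\langle v,X-\theta_0\rangle}\mid\theta_0]\le e^{|v|^2/2}$ for all $v$. Hence $X-\theta_0$ has conditional mean zero and conditional covariance at most $I$. Finally, $f_S/g$ is the posterior mean of $\phi_{s(\theta)}/\phi_\theta$, so Jensen's inequality gives

$$E\int\log\frac g{f_S}\,dF\le E\log\frac{\phi_{\theta_0}(X)}{\phi_{s(\theta_0)}(X)}=\tfrac12E|\theta_0-s(\theta_0)|^2,$$

and (19) follows.

The greedy bounds of [1], and their extension by Lardy, Grünwald and Harremoës [11], tend to zero as components are added. They involve log density ratios across the parameter set. Bound (19) concerns only the size $\lceil c^2\rceil$, and its constant is far from optimized, but it depends on neither the dimension nor the spread of the means.

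Determinantal sampling has been proposed as an initialization for $k$-means [12], and it has been analyzed as a way of building coresets [13, 14]. In that work the sampler is designed for a given geometry, and a coreset is a weighted sample from which centers are still to be computed. Here the mixture supplies the kernel, the index of regularity fixes the number of points, and the sampled points themselves serve as the components for every loss.
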